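# On the linear convergence and complexity of a cubic Newton method for convex polynomials

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x),\tag{1.1}$$

where $f$ is a convex polynomial of degree at most $d$, accessed through evaluations of $f$, $\nabla f$ and $\nabla^2f$. For $d=2$, one Newton step solves (1.1). From $d=4$ on, the Hessian is not globally Lipschitz continuous, and it can be singular at the minimizer.

The cubic Newton method of Nesterov and Polyak (2006) and its adaptive version (Cartis et al., 2011) were designed for Lipschitz continuous Hessians. Goyens and Grapiglia (2025) showed that the adaptive method keeps its $\mathcal O(\varepsilon^{-3/2})$ bound for any $\mathcal C^3$ function whose sublevel set

$$\mathcal L_f(x_0):=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$$

is bounded. Other relaxations are due to Fang et al. (2026) and Jerad (2026). The result of Goyens and Grapiglia covers polynomials, at a price. Its constant depends on the third derivative over a large set. It also needs a positive floor $\sigma_{\min}$ on the regularization parameter, which makes convergence sublinear already for $f(x)=x^4$.

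Linear convergence is known in three situations.

First, regularized Newton methods converge linearly on certain uniformly convex functions (Doikov and Nesterov, 2021) and on convex quartics (Nesterov, 2022). With a Euclidean regularizer, the rate depends on a condition number that can be arbitrarily large.

Second, cutting-plane methods avoid this dependence, but use on the order of $n$ evaluations to halve the error (Vaidya, 1996). The polynomial-time algorithm of Slot et al. (2025) for convex polynomials relies on the ellipsoid method.

Third, fewer than $n$ iterations suffice for objectives built from known linear forms, such as $\sum_i(\langle a_i,x\rangle-c_i)^d$ (Bullins, 2018; Adil et al., 2019). Jambulapati et al. (2022) minimize these with $n^{(d-2)/(3d-2)}$ linear systems, up to logarithms, using the Lewis weights of the vectors $a_i$. A general convex polynomial has no such representation.

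We prove that **every** convex polynomial with bounded sublevel sets can be minimized to accuracy $\varepsilon$ by a randomized cubic Newton method in

$$n^{\frac{d-2}{2d-2}+o(1)}\,\log(1/\varepsilon)$$

iterations (Theorem 3.8). Up to logarithms, each iteration uses $n^{o(1)}$ evaluations. The exponent is below $1/2$ for every degree. The method needs no problem constants except $d$, and the sizes of the derivatives and of $\mathcal L_f(x_0)$ enter only through an additive logarithm.

With acceleration, the exponent becomes $1/5$ for all convex quartics. If the coefficients of $f$ are available, it becomes $1/3$ for all degrees (Theorem 4.1). These match the exponent of Jambulapati et al. at $d=4$ and as $d\to\infty$. In contrast, any deterministic method that only evaluates $f,\nabla f,\nabla^2 f$ needs about $n/4$ evaluations to halve the error on convex quartics (Proposition 4.2). To our knowledge, no bound sublinear in $n$ and logarithmic in the conditioning was known for general convex polynomials.

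The method has no floor, and it adapts the *norm* of the cubic term using Hessians at Gaussian points. The key fact is that the Hessian of a convex polynomial at a Gaussian point exceeds its mean, in operator norm, by only a power of $\log n$ (Theorem 3.4). The norm plays the role of the ellipsoid of Lewis (1978). Comparing a precision matrix with an averaged Hessian is familiar from Gaussian variational inference (Opper and Archambeau, 2009). Gaussian smoothing was combined with acceleration by Bubeck et al. (2019).

Throughout, $d$ is fixed and linear algebra is exact. The $n^{o(1)}$ factors are large, and we make no claim of practical efficiency.

## 2 The cubic Newton method with an adaptive norm

Let $n\ge3$, $d\ge4$ and $\ell=\log n$. We write $a\lesssim a'$ if $a\le Ca'$ with $C$ depending only on $d$. The letter $G$ denotes a factor $\exp(C\ell^{2/3})=n^{o(1)}$, which may change from line to line. Matrix norms are spectral, except for the Frobenius norm $\|\cdot\|_F$.

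For $W\succ0$, let $\|s\|_W=\langle Ws,s\rangle^{1/2}$. The cubic model at $x$ is

$$m_{x,\sigma,W}(s)=f(x)+\langle\nabla f(x),s\rangle+\tfrac12\nabla^2f(x)[s]^2+\tfrac\sigma6\|s\|_W^3.\tag{2.1}$$

To choose $W$, we use the nonnegative convex polynomials

$$B_x(v)=f(x+v)-f(x)-\langle\nabla f(x),v\rangle,\qquad F_x(v)=\int_0^1t^{-2}B_x(tv)\,dt.$$

The matrix $\nabla^2F_x(v)=\int_0^1\nabla^2f(x+tv)\,dt$ is obtained exactly from $d-1$ Hessians of $f$, by interpolation. For $\xi\sim\mathcal N(0,W^{-1})$, define

$$\Psi_x(W)=\mathbb E F_x(\xi),\qquad H_x(W)=\mathbb E\nabla^2F_x(\xi),\qquad A_x(W)=W^{-1/2}H_x(W)W^{-1/2}.$$

A *sample* at $(x,W)$ consists of $N$ fresh independent copies of $\xi$. The corresponding empirical means are $\hat\Psi$, $\hat H$ and $\hat A$.

Let $b\ge12$ be a sufficiently large constant depending only on $d$. The constants hidden in $\lesssim$ will not depend on $b$, while $G$ may. Set

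$$q=\lceil\ell^{2/3}\rceil,\qquad \Gamma=b^{q+1},\qquad T=\lceil b(n\Gamma^3)^{1/q}\rceil,\qquad h_0=2+\lceil\ell^{1/3}\rceil.$$

Given a failure probability $p\in(0,1)$, the $j$th sample drawn during the run has size

$$N_j=\lceil b\,\Gamma^4\ell^{3d}\log^d(4j^2/p)\rceil.\tag{2.2}$$

A *cut at level $\lambda$* draws a sample at $(x,W)$ and computes the spectral projector $P$ of $\hat A$ for the eigenvalues above $\lambda$. It then replaces $W$ by

$$W^{1/2}(I+3P)W^{1/2}.\tag{2.3}$$

This halves the width of the Gaussian in the directions of large curvature. A cut can create larger curvature in other directions, so cuts are organized recursively.

**Procedure** $\mathrm{Calibrate}(x,W,\theta,h)$

- If $h=0$, return $W$.
- For $i=1,\dots,q$:
  - For $j=1,\dots,T$:
    - Set $W^{(j)}=\mathrm{Calibrate}(x,W,\Gamma\theta,h-1)$.
    - Cut $W^{(j)}$ at level $b^i\theta$, call the result $W$, and record $\hat\mu_j=\operatorname{tr}(P\hat A)$.
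  - Reset $W$ to a matrix $W^{(j)}$ with smallest $\hat\mu_j$.
- Return $W$.

**Algorithm 1** Cubic Newton method with an adaptive norm

- **Step 0: Initialization.** Given $x_0$, draw a sample at $(x_0,I)$. Set $W_{-1}=I$, $\theta_0=\|\hat A\|$ and $k=0$.
- **Step 1: Norm update.** Set $W_k=\mathrm{Calibrate}(x_k,W_{k-1}/16,\theta_k,h_0)$ and $\sigma_k=\Gamma^2\theta_k$.
- **Step 2: Step computation.** Let $s_k$ minimize $m_{x_k,\sigma_k,W_k}$. Set $x_{k+1}=x_k+s_k/\max\{1,\|s_k\|_{W_k}\}$.
- **Step 3: Parameter update.** If $\|s_k\|_{W_k}\ge1$ (a *long* iteration), set $\theta_{k+1}=2\theta_k$. Otherwise (a *short* iteration), set $\theta_{k+1}=\theta_k/2$. Increment $k$ and go to Step 1.

We have $\Gamma\le G$ and $\log T=\mathcal O(\ell^{1/3})$. Step 1 therefore makes at most $(2qT)^{h_0}\le G$ cuts.

## 3 Convergence and complexity analysis

We begin with growth estimates that take the place of a Lipschitz constant.

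**A1.** *The function $f$ is a convex polynomial of degree at most $d$.*

**A2.** *The set $\mathcal L_f(x_0)$ has finite diameter $D$.*

Fix a minimizer $x_*$ and let $\Delta(x)=f(x)-f(x_*)$. We repeatedly use that all norms on polynomials of degree at most $d$ in one or two variables are equivalent.

**Lemma 3.1.** *Under A1 and A2, for all $x,y,v\in\mathbb R^n$ and $t\in\mathbb R$:*

*(a) $F_x(v)\lesssim B_x(v)$ and $B_x(tv)\lesssim(1+|t|)^dF_x(v)$.*

*(b) $\Delta(x+v)\lesssim\Delta(x)+B_x(v)$ and $B_y(v)\lesssim\Delta(x)+\Delta(y)+B_x(v)$.*

*(c) If $\delta>0$ and $\Delta(y)\le\delta$, then $\nabla^2f(x)[y-x_*]^2\lesssim(\delta+\Delta(x))^{1-2/d}\delta^{2/d}$.*

*Proof.* (a) The polynomial $\varphi(t)=B_x(tv)$ is nonnegative, divisible by $t^2$ and nondecreasing on $[0,1]$. Thus $B_x(v)=\max_{[0,1]}|\varphi|$ and $F_x(v)=\int_0^1t^{-2}|\varphi|$. Both are norms on the polynomials divisible by $t^2$.

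(b) The first bound follows from (a), from $\Delta\ge0$ and from

$$\Delta(x+v)+\Delta(x-v)=2\Delta(x)+B_x(v)+B_x(-v).$$

On $[0,1]$, the polynomial $t\mapsto\Delta(x+tv)$ lies between $0$ and $\Delta(x)+\Delta(x+v)$. This bounds its derivative at zero, so $B_x(v)\lesssim\Delta(x)+\Delta(x+v)$. In particular,

$$\Delta(2y-x)\lesssim\Delta(x)+B_x(y-x)\lesssim\Delta(x)+\Delta(y).$$

Since $y+v$ is the midpoint of $2y-x$ and $x+2v$, we get $B_y(v)\lesssim\Delta(y)+\Delta(2y-x)+\Delta(x+2v)$. The second bound follows.

(c) Put $z=y-x_*$, $\Lambda=\delta+\Delta(x)$ and $\rho=(\Lambda/\delta)^{1/d}\ge1$. For $|t|\le1$, convexity and (a) give

$$0\le\Delta(x+t\rho z)\le\tfrac12B_{x_*}(2(x-x_*))+\tfrac12B_{x_*}(2t\rho z)\lesssim\Lambda.$$

Hence the second derivative at $t=0$ satisfies $\rho^2\nabla^2f(x)[z]^2\lesssim\Lambda$. □

The averaged Hessian controls all higher derivatives, and it changes little from one iteration to the next.

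**Lemma 3.2.** *Under A1,*

$$|\mathrm D^jf(x)[v]^j|\lesssim\|A_x(W)\|\,\|v\|_W^j\qquad\text{for }2\le j\le d.\tag{3.1}$$

*Moreover, $H_{x+v}(W/16)\preceq C\,H_x(W)$ whenever $\|v\|_W\le1$.*

*Proof.* Write $v=rw$ with $\|w\|_W=1$, and decompose $\xi=\xi'+\gamma w$ with $\gamma=\langle Ww,\xi\rangle$. Then $\gamma$ is standard normal and independent of $\xi'$. For $u\in\mathbb R^n$, the polynomial

$$\pi(t_1,t_2)=\mathbb E\,\nabla^2f(x+t_1\xi'+t_2w)[u]^2$$

is nonnegative, and $H_x(W)[u]^2=\int_0^1\mathbb E|\pi(t,t\gamma)|\,dt$. The right-hand side is a norm, so every coefficient of $\pi$ is at most $C\,H_x(W)[u]^2$ in absolute value.

With $u=w$, the coefficients of $\pi(0,\cdot)$ give (3.1). The second claim follows from

$$H_{x+v}(W/16)[u]^2=\int_0^1\mathbb E\,\pi(4t,r+4t\gamma)\,dt.\qquad\square$$

Next, we measure the effect of rescaling a Gaussian on a subspace.

**Lemma 3.3.** *Let $F$ be a convex polynomial of degree at most $d$, let $\eta\sim\mathcal N(0,I)$ and let $A=\mathbb E\nabla^2F(\eta)$. There is $c_0=c_0(d)\in(0,1]$ such that every orthogonal projector $P$ satisfies*

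$$\mathbb EF(\eta)-\mathbb EF(\eta-\tfrac12P\eta)\ge c_0\operatorname{tr}(PA).\tag{3.2}$$

*Furthermore, $c_0\operatorname{tr}A\le\mathbb EF(\eta)-F(0)\le\operatorname{tr}A$, and every symmetric matrix $Z$ satisfies*

$$\mathbb E\,\nabla^2F(\eta)[Z\eta]^2\lesssim\ell^2\Big(\operatorname{tr}(Z^2A)+\frac{\|Z\|_F^2}{n}\operatorname{tr}A\Big).\tag{3.3}$$

*Proof.* The polynomial $g(t)=\mathbb EF((I-P)\eta+tP\eta)$ is even and convex. Gaussian integration by parts gives $g'(1)=\operatorname{tr}(PA)$. On $[0,1]$, the derivative $g'$ increases from $0$ to $g'(1)$. Equivalence of norms therefore gives

$$c_0g'(1)\le g(1)-g(\tfrac12)\le g(1)-g(0)\le g'(1),\qquad g''(1)\lesssim g'(1).$$

This proves (3.2) and, with $P=I$, the second claim.

The map $\mathsf N(Z)=(\mathbb E\nabla^2F(\eta)[Z\eta]^2)^{1/2}$ is a seminorm, and $\mathsf N(P)^2=g''(1)\lesssim\operatorname{tr}(PA)$. Splitting $Z$ into its positive and negative parts, we may assume $Z\succeq0$. Then $Z=\int_0^{\|Z\|}P_t\,dt$, where $P_t$ is the spectral projector for the eigenvalues above $t$.

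We use $P_t\preceq I$ for $t\le\|Z\|/n$, and $P_t\preceq Z^2/t^2$ otherwise. This yields

$$\mathsf N(Z)\lesssim\frac{\|Z\|}{n}\sqrt{\operatorname{tr}A}+\ell\sqrt{\operatorname{tr}(Z^2A)}.\qquad\square$$

Applied to $F(\eta)=F_x(W^{-1/2}\eta)$, the lemma gives

$$c_0\operatorname{tr}A_x(W)\le\Psi_x(W)\le\operatorname{tr}A_x(W).\tag{3.4}$$

We can now show that few Hessians suffice to estimate $A_x(W)$. Positive semidefiniteness alone would not be enough: the matrix $\eta\eta^\top$ has mean $I$ and norm about $n$. We use two standard facts.

**(F1)** Let $Y$ be a polynomial of degree at most $d$ in Gaussian variables, with values in a normed space. Then $(\mathbb E\|Y\|^r)^{1/r}\lesssim r^{d/2}\mathbb E\|Y\|$ for $r\ge2$ (de la Peña and Giné, 1999, Section 3.2). Consequently, for $p'\le1/2$, we have $\|Y\|\lesssim\log^{d/2}(1/p')\,\mathbb E\|Y\|$ with probability at least $1-p'$.

**(F2)** Let $Y_i$ be fixed $n_1\times n_2$ matrices, and let $\gamma_i$ be independent standard normal variables or random signs. Then (Tropp, 2015, Theorem 4.1.1)

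$$\mathbb E\Big\|\sum_i\gamma_iY_i\Big\|\le\sqrt{2\log(n_1+n_2)}\,\max\Big\{\Big\|\sum_iY_iY_i^\top\Big\|,\Big\|\sum_iY_i^\top Y_i\Big\|\Big\}^{1/2}.$$

**Theorem 3.4** (Hessian at a Gaussian point)**.** *If $F$ is a convex polynomial of degree at most $d$ and $\eta\sim\mathcal N(0,I)$, then*

$$\mathbb E\|\nabla^2F(\eta)\|\lesssim\ell^{3(d-2)/2}\,\|\mathbb E\nabla^2F(\eta)\|.$$

*Proof.* Write $H=\nabla^2F(\eta)$ and $A=\mathbb EH$. Fix $1\le r\le d-2$ and represent $\eta=(\eta_1+\dots+\eta_r)/\sqrt r$ with independent standard Gaussian vectors $\eta_i$.

*A quadratic estimate.* For a symmetric tensor $X$ of order $a\le r+1$, define the vector $U_X=X[\eta_1,\dots,\eta_{a-1},\cdot]$. We claim that

$$\mathbb E\,H[U_X]^2\lesssim\ell^{2(a-1)}\|A\|\,\|X\|_F^2.\tag{3.5}$$

This is clear for $a=1$. For $a\ge2$, write $U_X=Z\eta_{a-1}$, where $Z=X[\eta_1,\dots,\eta_{a-2},\cdot,\cdot]$ is a symmetric matrix. Condition on all the vectors except $\eta_{a-1}$. As a function of $\eta_{a-1}$, the polynomial $rF(\eta)$ is convex with Hessian $H$. Applying (3.3) and removing the conditioning gives

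$$\mathbb E\,H[U_X]^2\lesssim\ell^2\Big(\sum_{i=1}^n\mathbb E\,H[Ze_i]^2+\frac1n\mathbb E\big[\|Z\|_F^2\operatorname{tr}H\big]\Big).$$

Here $Ze_i=U_{X_i}$, where the slice $X_i=X[e_i,\cdot]$ is symmetric of order $a-1$, and $\sum_i\|X_i\|_F^2=\|X\|_F^2$. The induction hypothesis bounds the sum. By Cauchy–Schwarz and (F1),

$$\mathbb E\big[\|Z\|_F^2\operatorname{tr}H\big]\lesssim\mathbb E\|Z\|_F^2\;\mathbb E\operatorname{tr}H\le n\|A\|\,\|X\|_F^2.$$

This proves (3.5).

*Flattenings.* For a symmetric tensor $\mathcal T$ of order $a+a'$, let $\|\mathcal T\|_{a,a'}$ be its spectral norm as an $n^a\times n^{a'}$ matrix. It equals the maximum of $\langle\mathcal T,X\otimes Y\rangle$ over *symmetric* tensors $X,Y$ of unit Frobenius norm. Let $\|\mathcal T\|_\diamond$ be the largest of these norms over $a,a'\ge1$.

Put $\mathcal T_r=\mathbb E\,\mathrm D^{r+2}F(\eta)$. For $a+a'=r+2$, let $V_Y=Y[\eta_a,\dots,\eta_r,\cdot]$. Integrating by parts once in each $\eta_i$ gives

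$$\langle\mathcal T_r,X\otimes Y\rangle=r^{r/2}\,\mathbb E\,H[U_X,V_Y].$$

By exchangeability, (3.5) also applies to $V_Y$. Since $H\succeq0$, Cauchy–Schwarz yields $\|\mathcal T_r\|_\diamond\lesssim\ell^r\|A\|$.

*Conclusion.* We iterate (F2), in the manner of Haagerup and Pisier (1993). For a symmetric tensor $\mathcal T$ of order $a+a'+1\le d$, (F2) reads

$$\mathbb E\|\mathcal T[\eta_1,\cdot]\|_{a,a'}\lesssim\ell^{1/2}\max\{\|\mathcal T\|_{a+1,a'},\|\mathcal T\|_{a,a'+1}\}.$$

Hence $\mathbb E\|\mathcal T[\eta_1,\cdot]\|_\diamond\lesssim\ell^{1/2}\|\mathcal T\|_\diamond$. After $r$ contractions,

$$\mathbb E\|\mathcal T_r[\eta_1,\dots,\eta_r,\cdot,\cdot]\|\lesssim\ell^{3r/2}\|A\|.\tag{3.6}$$

The Hermite expansion of $H$ is

$$H=A+\sum_{r=1}^{d-2}\frac1{r!}\mathcal T_r[\mathrm{He}_r(\eta),\cdot,\cdot],$$

where the tensor $\mathrm{He}_r$ is characterized by $\mathbb E[\varphi(\eta)\mathrm{He}_r(\eta)]=\mathbb E\,\mathrm D^r\varphi(\eta)$ for all polynomials $\varphi$. The integration by parts used above shows that $\mathrm{He}_r(\eta)=r^{r/2}\,\mathbb E[\eta_1\otimes\dots\otimes\eta_r\mid\eta]$. Jensen's inequality and (3.6) now bound each term. □

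Call a sample at $(x,W)$ *accurate* if

$$\|\hat A-A_x(W)\|\le\Gamma^{-2}\|A_x(W)\|\quad\text{and}\quad\hat\Psi\le2\Psi_x(W).\tag{3.7}$$

**Corollary 3.5.** *Under A1, with probability at least $1-p$, all samples are accurate.*

*Proof.* Condition on the history before the $j$th sample, and write $A=A_x(W)$ and $\Psi=\Psi_x(W)$. Let $Y_1,\dots,Y_{N_j}$ be the matrices averaged in $\hat A$. Symmetrization, (F2), (F1) and Theorem 3.4 give

$$\mathbb E\|\hat A-A\|\lesssim\frac{\ell^{1/2}}{N_j}\Big(\sum_i\mathbb E\|Y_i\|^2\Big)^{1/2}\lesssim\frac{\ell^{3d/2}}{\sqrt{N_j}}\|A\|.$$

By (F1), we also have $\mathbb E|\hat\Psi-\Psi|\lesssim\Psi/\sqrt{N_j}$. Both errors are polynomials of degree at most $d$ in Gaussian variables. By (F1) and (2.2), for $b$ large, each inequality in (3.7) fails with probability at most $p/(4j^2)$. Summing over $j$ concludes the proof. □

From now on, we work on this event. In the next two lemmas, $x$ is fixed and omitted from $A$ and $\Psi$.

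A cut of $W$ at level $\lambda$ is *valid* if $\|\hat A-A(W)\|\le\lambda/2$. Its *mass* is $\mu=\operatorname{tr}(PA(W))$. The *excess* above $\vartheta>0$ is

$$E_\vartheta(W)=\operatorname{tr}\big(A(W)-\vartheta I\big)_+.$$

The present excess bounds the mass of all future cuts at higher levels.

**Lemma 3.6.** *(a) A valid cut of $W$ at level $\lambda$ satisfies*

$$\tfrac12\hat\mu\le\mu\le\tfrac32\hat\mu,\qquad \mu\ge\tfrac\lambda2\operatorname{rank}P,\qquad E_{3\lambda}(W)\le2\mu.$$

*(b) Successive valid cuts starting from $W$, all at levels at least $4\vartheta/c_0$, have total mass at most $2E_\vartheta(W)/c_0$.*

*Proof.* (a) We have $\hat\mu\ge\lambda\operatorname{rank}P$ and $|\hat\mu-\mu|\le\frac\lambda2\operatorname{rank}P$. This gives the first two claims. With $Q=I-P$ and $A=A(W)$,

$$A\preceq2PAP+2QAQ\preceq2PAP+3\lambda I.$$

The third claim follows from the monotonicity of eigenvalues.

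(b) Let the cuts have masses $\mu_j$ and ranks $r_j$, and let $W'$ be the final matrix. By (2.3) and (3.2), we have $c_0\sum_j\mu_j\le\Psi(W)-\Psi(W')$.

Put $F(\eta)=F_x(W^{-1/2}\eta)$ and $S=(W^{1/2}W'^{-1}W^{1/2})^{1/2}$. Then $0\prec S\preceq I$, $\det S=2^{-\sum_jr_j}$ and $\Psi(W')=\mathbb EF(S\eta)$. Convexity and integration by parts give

$$\begin{aligned}\Psi(W)-\Psi(W')&\le\mathbb E\langle\nabla F(\eta),(I-S)\eta\rangle=\operatorname{tr}\big((I-S)A(W)\big)\\&\le E_\vartheta(W)+\vartheta\operatorname{tr}(I-S)\le E_\vartheta(W)-\vartheta\log\det S.\end{aligned}$$

By (a), the last term is at most $\vartheta\sum_jr_j\le\frac{c_0}2\sum_j\mu_j$. Rearranging proves the claim. □

The procedure Calibrate raises the level while reducing the excess, as in De Giorgi's iteration. We must also check that it does not enlarge $W$ too much. For this purpose, let

$$R(W,\delta)=\max\{\|y-x_*\|_W:\Delta(y)\le\delta\}.$$

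**Lemma 3.7.** *Assume A1, A2 and $\Psi(W)\le n\Gamma^2\theta$. Then $W'=\mathrm{Calibrate}(x,W,\theta,h_0)$ satisfies $\|A(W')\|\le\Gamma\theta$. Moreover, for every positive $\delta\ge\Delta(x)$,*

$$R(W',\delta)^2\le R(W,\delta)^2+\frac G\theta(\delta+n\theta)^{1-2/d}\delta^{2/d}.\tag{3.8}$$

*Proof.* Take $b\ge12/c_0$. Every matrix $\widetilde W$ formed during the call satisfies $\widetilde W\succeq W$. Jensen's inequality gives $\Psi(\widetilde W)\le\Psi(W)$, and (3.4) gives

$$\operatorname{tr}A(\widetilde W)\le n\Gamma^3\theta.\tag{3.9}$$

A nested call with depth $h$ has parameter $\theta'=\Gamma^{h_0-h}\theta$. We show by induction on $h$ that its output satisfies $\|A\|\le\Gamma\theta'$, and is obtained from its input by valid cuts at levels at least $b\theta'$. For $h=0$, this follows from (3.9) and $\Gamma^{h_0-2}\ge n$.

Let $h\ge1$. By induction, $\|A(W^{(j)})\|\le\Gamma^2\theta'$. The sampling error at $W^{(j)}$ is then at most $\theta'$, so its cut is valid. Resetting $W$ only discards the last cuts of a chain. This proves the statement about cuts.

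Let $\mathcal E_i$ be the excess above $3b^i\theta'$ of the matrix kept after round $i$. For $i=0$, this matrix is the input. The chain built in round $i$, including the cuts inherited from nested calls, has all its levels at least $b^i\theta'$. Lemma 3.6(b) with $\vartheta=3b^{i-1}\theta'$ gives $\sum_{j=1}^T\mu_j\le2\mathcal E_{i-1}/c_0$. By Lemma 3.6(a),

$$\mathcal E_i\le3\min_j\hat\mu_j\le\frac6T\sum_{j=1}^T\mu_j\le\frac bT\,\mathcal E_{i-1}.$$

With (3.9) and the choice of $T$, we get $\mathcal E_q\le\theta'$. The output therefore satisfies $\|A\|\le(3b^q+1)\theta'\le\Gamma\theta'$, which completes the induction.

It remains to prove (3.8). Since $\lambda P\preceq\hat A$, a cut at level $\lambda\ge b\theta$ increases its matrix by at most $3\hat H/\lambda\preceq\hat H/\theta$. By Lemma 3.1(a,b), the sampled points satisfy $\Delta(x+t\xi)\lesssim\delta+F_x(\xi)$ for $t\in[0,1]$. If $\Delta(y)\le\delta$, then Lemma 3.1(c) and concavity give

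$$\hat H[y-x_*]^2\lesssim(\delta+\hat\Psi)^{1-2/d}\delta^{2/d}.$$

Finally, $\hat\Psi\le2n\Gamma^2\theta$, and there are at most $G$ cuts. □

We are ready for the main result. Write $\Delta_k=\Delta(x_k)$, assume $\Delta_0>0$, and set

$$L=\max_{2\le j\le d}\|\mathrm D^jf(x_0)\|,\qquad\kappa=2+D+L/\Delta_0.$$

**Theorem 3.8** (Complexity of Algorithm 1)**.** *Under A1 and A2, the following holds with probability at least $1-p$. The values $f(x_k)$ are nonincreasing. For every $\varepsilon\in(0,\Delta_0)$, Algorithm 1 reaches $f(x_k)-f(x_*)\le\varepsilon$ within*

$$G\left(n^{\frac{d-2}{2d-2}}\log\frac{\Delta_0}\varepsilon+\log\kappa\right)\tag{3.10}$$

*iterations, where $G=\exp(C\log^{2/3}n)$ and $C$ depends only on $d$. The first $K$ iterations use at most $GK\log^d(2K/p)$ evaluations.*

*Proof.* The evaluation count follows from (2.2), since each iteration makes at most $G$ cuts.

*The norms remain calibrated.* We claim that $\|A_{x_k}(W_k)\|\le\Gamma\theta_k$. With $x_{-1}=x_0$ and $\theta_{-1}=\theta_0$, this holds for $k=-1$ by (3.7). Suppose that it holds for $k-1$. Since $\|x_k-x_{k-1}\|_{W_{k-1}}\le1$, Lemma 3.2 and (3.4) give

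$$\Psi_{x_k}(W_{k-1}/16)\lesssim\operatorname{tr}A_{x_{k-1}}(W_{k-1})\le2n\Gamma\theta_k.$$

For $b$ large, Lemma 3.7 applies and proves the claim for $k$.

Let $m_k$ be the model at iteration $k$. By (3.1), again for $b$ large,

$$\nabla^2f(x_k)\preceq\sigma_kW_k,\qquad f(x_k+s)\le m_k(s)\quad\text{if }\|s\|_{W_k}\le1.$$

*Long and short iterations.* Let $r_k=\|s_k\|_{W_k}$. The optimality condition

$$\nabla f(x_k)+\nabla^2f(x_k)s_k+\tfrac12\sigma_kr_kW_ks_k=0$$

implies $m_k(s_k)\le f(x_k)-\sigma_kr_k^3/3$. Since $m_k$ is convex, $f$ never increases, and a long iteration decreases it by at least $\sigma_k/3$. In both cases,

$$\sigma_{k+1}\le\tfrac12\sigma_k+6(\Delta_k-\Delta_{k+1}).\tag{3.11}$$

At a short iteration, the optimality condition gives $\|\nabla f(x_k)\|_{W_k^{-1}}\le2\sigma_k$. With $\beta_k=\sigma_kR(W_k,\Delta_k)$, convexity yields

$$\Delta_k\le2\beta_k\qquad\text{at every short iteration.}\tag{3.12}$$

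*A potential function.* Fix $K$ with $\Delta_K>\varepsilon$, and consider $k\le K$. Let $\nu=n^{(d-2)/(2d-2)}$, so that $\nu^{1-1/d}=n^{1/2-1/d}$. We have $\sigma_k\le2\sigma_{k-1}$ and $R(W_{k-1}/16,\Delta_k)\le R(W_{k-1},\Delta_{k-1})/4$. Then (3.8) and Young's inequality give

$$\begin{aligned}\beta_k&\le\tfrac12\beta_{k-1}+G\left((\sigma_k\Delta_k)^{1/2}+(\nu\sigma_k)^{1-1/d}\Delta_k^{1/d}\right)\\&\le\tfrac12\beta_{k-1}+\tfrac18\Delta_k+M\sigma_k,\end{aligned}\tag{3.13}$$

for a number $1\le M\le G\nu$. This includes $k=0$, with $\beta_{-1}=\sigma_0R(I,\Delta_0)\le\sigma_0D$.

Define $V_k=(\beta_k-\Delta_k/4)_+ +2M\sigma_k$. By (3.13) and then (3.11), for $k<K$,

$$\begin{aligned}V_{k+1}&\le\tfrac12(\beta_k-\Delta_k/4)_+ +\tfrac18(\Delta_k-\Delta_{k+1})+3M\sigma_{k+1}\\&\le\tfrac34V_k+19M(\Delta_k-\Delta_{k+1}).\end{aligned}$$

Put $v_k=V_k/\Delta_k$ and $\rho_k=\Delta_k/\Delta_{k+1}\ge1$. Dividing by $\Delta_{k+1}$ and using Bernoulli's inequality,

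$$1+v_{k+1}\le1+\tfrac34\rho_kv_k+19M(\rho_k-1)\le\big(1+\tfrac34v_k\big)\rho_k^{20M}.$$

At a short iteration, (3.12) gives $v_k\ge1/4$, and so $1+\frac34v_k\le\frac{19}{20}(1+v_k)$. Let $K_s$ be the number of short iterations among the first $K$. Multiplying the inequalities gives

$$K_s\le20\log(1+v_0)+400M\log(\Delta_0/\varepsilon).\tag{3.14}$$

*Counting all iterations.* A long iteration has $\sigma_{k+1}\le6\Delta_0$. Hence

$$K-2K_s=\log_2(\sigma_K/\sigma_0)\le\log_2\max\{1,6\Delta_0/\sigma_0\}.\tag{3.15}$$

By (3.1), (3.7) and Taylor expansion at $x_0$, we have $L\lesssim\theta_0\lesssim n^{d/2}L$ and $\Delta_0\lesssim L(1+D)^d$. Together with (3.13) for $k=0$, this shows that $\log(1+v_0)$ and the right-hand side of (3.15) are $\mathcal O(\ell+\log\kappa)$. Now (3.14) and (3.15) give (3.10). □

Since $\nabla f$ is Lipschitz continuous near $\mathcal L_f(x_0)$, we have $\|\nabla f(x_k)\|^2=\mathcal O(\Delta_k)$. The gradients therefore converge linearly as well.

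## 4 Acceleration and a lower bound

The calibrated norm can also be handed to an accelerated method. We use two known results. Both concern a smooth convex function $\varphi$, an arbitrary Euclidean norm, and a starting point within a known distance $R$ of a minimizer.

**(F3)** If $\|\mathrm D^4\varphi\|\le L_3$ everywhere, a second-order method reaches error $\delta$ with $\widetilde{\mathcal O}(1+(L_3R^4/\delta)^{1/5})$ evaluations (Kamzolov and Gasnikov, 2020).

**(F4)** If $|\mathrm D^3\varphi(y)[v,u,u]|\le M\|v\|\,\nabla^2\varphi(y)[u]^2$ for all $y,u,v$, error $\delta$ is reached with $\widetilde{\mathcal O}(1+(MR)^{2/3})$ evaluations and linear systems (Doikov, 2023; see also Carmon et al., 2020).

Here $\widetilde{\mathcal O}$ hides powers of logarithms of the stated parameters, of the initial error, and of bounds on the gradient and Hessian over a ball of radius $\mathcal O(R)$.

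**Theorem 4.1.** *Assume A1 and A2. Let bounds $\delta_0\ge\Delta_0$, $D_0\ge R(I,\delta_0)$ and $L_0\ge L$ be given. For $0<\varepsilon\le\delta_0/2$, set*

$$\kappa_0=2+D_0+L_0/\delta_0,\qquad K_\alpha=n^\alpha\log(\delta_0/\varepsilon)+\log\kappa_0.$$

*(a) If $d=4$, a point with $\Delta(x)\le\varepsilon$ can be found, with probability at least $1-p$, using $GK_{1/5}\log^4(2K_{1/5}/p)$ evaluations.*

*(b) For any $d$, if $f$ is given as a list of $m$ monomials, such a point can be found deterministically in $GK_{1/3}$ steps. Each step costs $\mathcal O(m)$ arithmetic operations and a bounded number of products and factorizations of $n\times n$ matrices.*

*Proof.* We maintain a triple $(x,\delta,W)$ with $\Delta(x)\le\delta$ and $\Psi_x(W)\le\Gamma\delta$. We start from $(x_0,\delta_0,wI)$ with $w=(1+bn^{d/2}L_0/\delta_0)^2$. This is admissible, because convexity gives $\Psi_{x_0}(wI)\le w^{-1/2}\Psi_{x_0}(I)\le\delta_0$.

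Given $x'$ and $\delta'\in\{\delta,\delta/2\}$ with $\Delta(x')\le\delta'$, set

$$W'=\mathrm{Calibrate}(x',W/16,\delta'/n,h_0).$$

Lemma 3.1(a,b) gives $\Psi_{x'}(W/16)\lesssim\Gamma\delta'$, so Lemma 3.7 applies. We obtain

$$\|A_{x'}(W')\|\le\Gamma\delta'/n,\qquad R(W',\delta')^2\le\tfrac1{16}R(W,\delta)^2+Gn.$$

By (3.4), the new triple is admissible. We first repeat this update $\mathcal O(\log(n\kappa_0))$ times without changing $x$ or $\delta$. From then on, every triple satisfies, in the norm $\|\cdot\|_W$,

$$R(W,\delta)\le G\sqrt n,\qquad\|\mathrm D^jf(x)\|\lesssim\Gamma\delta/n\quad(2\le j\le d).\tag{4.1}$$

It suffices to bound the cost of finding $x'$ with $\Delta(x')\le\delta/2$. After dividing $f$ by $\delta$, (4.1) bounds the factors hidden in (F3) and (F4) by powers of $\ell$.

(a) The fourth derivative is constant, so (4.1) gives $L_3R^4/\delta\le Gn$. By (F3), $Gn^{1/5}$ evaluations suffice.

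(b) By Isserlis' formula, the Gaussian mean of a monomial costs $\mathcal O(1)$ operations. We may therefore use exact means in place of samples, and Lemma 3.7 holds with the same proof.

Let $\varphi(y)=\mathbb Ef(y+\Gamma^{-2}\xi)$ with $\xi\sim\mathcal N(0,W^{-1})$. Then $\varphi\ge f$. By convexity and Lemma 3.1(a,b),

$$\varphi(x_*)-f(x_*)\le\Gamma^{-2}\,\mathbb EB_{x_*}(\xi)\lesssim\delta/\Gamma.$$

For $b$ large, the left-hand side is at most $\delta/4$. Thus the minimizers of $\varphi$ lie within $2R(W,\delta)$ of $x$, and any $\delta/4$-minimizer $x'$ of $\varphi$ has $\Delta(x')\le\delta/2$.

Integration by parts, Cauchy–Schwarz and (F1) give

$$|\mathrm D^3\varphi(y)[v,u,u]|=\Gamma^2\big|\mathbb E\big[\langle Wv,\xi\rangle\,\nabla^2f(y+\Gamma^{-2}\xi)[u]^2\big]\big|\lesssim\Gamma^2\|v\|_W\,\nabla^2\varphi(y)[u]^2.$$

Hence (F4) applies with $MR\le G\sqrt n$, and $Gn^{1/3}$ steps suffice. □

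Finally, randomness is necessary in Theorems 3.8 and 4.1(a). This follows from the standard chain construction (Arjevani et al., 2019; Nesterov, 2021), which we include for completeness.

**Proposition 4.2.** *Let $m=\lfloor n/2\rfloor$ and $K<m/2$. For any deterministic method based on evaluations of $f,\nabla f,\nabla^2f$, there is a convex quartic satisfying A2 such that the first $K$ query points $z_j$ have $\Delta(z_j)>\Delta(0)/2$.*

*Proof.* For orthonormal $u_1,\dots,u_m$ and $u_{m+1}=0$, let $y_i(x)=\langle u_i-u_{i+1},x\rangle$ and

$$f(x)=\sum_{i=1}^m\Big(\tfrac14y_i(x)^4-y_i(x)\Big)+\omega\|x\|^2.$$

The linear part is $-\langle u_1,x\rangle$. The minimum does not depend on the vectors $u_i$, and it tends to $-3m/4$ as $\omega\to0$. Fix $\omega>0$ so that it is below $-3K/2$.

When $z_j$ is queried, choose $u_j$ orthogonal to $z_1,\dots,z_j$ and to $u_1,\dots,u_{j-1}$. After $K$ queries, choose the remaining vectors orthogonal to all query points. This is possible because $m+K\le n$.

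Then $y_i(z_j)=0$ for $i\ge j$. The $j$th answer therefore depends only on $u_1,\dots,u_j$, so the construction is consistent. Moreover, $f(z_j)\ge-3K/4>f(x_*)/2$, while $f(0)=0$. □

Deterministic and randomized second-order methods are thus polynomially separated on convex quartics: $\Omega(n)$ evaluations against $n^{1/5+o(1)}$. We do not know whether the randomized exponents are optimal.
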